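# On the Exact Range of Problem-Independent Damping Parameters in Additive Schwarz Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the damping parameters for which the additive Schwarz method converges on a whole standard class of variational inequalities. The class consists of smooth, uniformly convex minimization problems over convex sets of reflexive Banach spaces, with a stable decomposition and exact local solvers. For $m_c\ge2$ colors with parameters $\varrho_i$, the existing theory requires $\sum_i\varrho_i\le1$, whereas linear equations allow $\sum_i\varrho_i<2$. We prove that the local solutions converge, for every problem of the class and every feasible initial guess, if and only if $\sum_i\varrho_i-\min_i\varrho_i\le1$. The known convergence rates persist in this range, although the iterates may leave the convex set and their energy may increase. Outside it, the method can cycle on a quadratic obstacle problem with three unknowns. In finite element spaces, for integral functionals of the gradient with convex nodal constraints and a single parameter $\rho$, no coloring is needed. If each element lies in at most $N\ge2$ subdomains, the exact problem-independent condition is $\rho\le1/(N-1)$, and for a fixed overlap the rates do not depend on the mesh size. Finally, for scalar quadratic problems with an M-matrix and the usual tensor-product decompositions with $2^d$ colors, we show that the exact range is $\rho<2^{1-d}$. This explains an observation of Badea on the elasto-plastic torsion problem.

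**Keywords:** domain decomposition methods; damped additive Schwarz method; parallel Schwarz method; subdomain coloring; over-relaxation; variational inequalities

## 1. Introduction

The additive Schwarz method adds corrections that have been computed independently on overlapping subdomains, and as a stationary iteration it has to be damped. Suppose that the subdomains are grouped into $m_c$ colors, those of one color being disjoint, and that the corrections of color $i$ are multiplied by $\varrho_i>0$. For symmetric positive definite equations, the iteration converges if $\varrho=\sum_i\varrho_i<2$ (see [1], for instance).

For nonlinear problems, the standing hypothesis is $\varrho\le1$. It appears in [2,3] for convex minimization and in [4–6] for variational inequalities, and similar restrictions are used in the max-norm analyses [7,8]. It makes the new iterate a convex combination of the old one and the local solutions, so that feasibility is preserved and the energy decreases. The sharper estimates of Park [9] and of Lee and Park [10] rest on the same descent property. Larger steps are taken in [11], but they are accepted only after a test on the global energy. To our knowledge, no theorem for general convex problems covers fixed parameters for which descent and feasibility can be lost.

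Our starting point is the paper of Badea [6], where a bound on the convergence rate is optimized under the condition $\varrho\le1$, with the result $\varrho_i=1/m_c$. In an experiment with four colors reported there, the method converges for a common damping parameter as large as $0.45$, and fails beyond this value. The explanation suggested in [6] is that the iterates might happen to remain feasible. This leaves two questions. Which parameters are safe for all problems, and in particular, is the linear condition $\varrho<2$ sufficient? And what happens in that experiment?

In this paper, we answer both questions. In the abstract framework of [6], the necessary and sufficient condition for the local solutions to converge on all problems is

$$\varrho-\min_i\varrho_i\le1 .$$

For equal parameters it reads $\rho\le1/(m_c-1)$. The proof replaces the energy of the iterate by a weighted mean of the energies of the local solutions. A local problem does not see the values of the iterate inside its own subdomain. Hence only the corrections of the *other* colors have to form a convex combination.

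For integral functionals in finite element spaces, the argument can be carried out element by element, and $m_c$ is replaced by the overlap multiplicity $N\le m_c$. The case $N=2$, $\rho=1$ is the undamped parallel method of Lions [12]. We thus obtain rates for that method, on decompositions without triple overlaps, for constrained nonlinear systems that have no maximum principle.

Some related ideas should be mentioned. For linear problems, Efstathiou and Gander [13] explain that the undamped additive iteration may fail in the overlap while the subdomain solutions converge. Step sizes governed by the number of interacting blocks occur in [14], for disjoint blocks coupled by a quadratic term, and in the coordinate descent methods of [15]. Both analyses are based on descent. Constructing a convex function around a prescribed cycle is a known way of disproving the convergence of first-order methods [16].

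The rest of the paper has three parts. Section 2 contains the abstract convergence theorem and its converse. Section 3 gives the corresponding results in finite element spaces. In Section 4, we use the discrete maximum principle to show that the threshold in the experiment of [6] is exactly $1/2$. The converse results of Sections 2 and 3 concern the worst problem of a class, and Section 4 shows that a particular problem may allow larger parameters.

## 2. General Convergence Result and Its Converse

Let $V$ be a reflexive Banach space and $K\subset V$ a nonempty closed convex set. Let $F:V\to\mathbb R$ be Gâteaux differentiable and coercive on $K$. As in [6], we fix $1<q\le2\le p$ and suppose that for each $M>0$ there are $\alpha_M,\beta_M>0$ with

$$\alpha_M\|v-w\|^p\le\langle F'(v)-F'(w),v-w\rangle,\qquad \|F'(v)-F'(w)\|_{V'}\le\beta_M\|v-w\|^{q-1} \tag{1}$$

whenever $\|v\|,\|w\|\le M$. Integration along a segment gives, for such $v$ and $w$,

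$$\frac{\alpha_M}{p}\|v-w\|^p\le F(v)-F(w)-\langle F'(w),v-w\rangle\le\frac{\beta_M}{q}\|v-w\|^q. \tag{2}$$

Thus $F$ is continuous and strictly convex, and it has a unique minimizer on each nonempty closed convex subset of $K$. Its minimizer on $K$ is the solution of

$$u\in K:\quad\langle F'(u),v-u\rangle\ge0\quad\text{for all }v\in K. \tag{3}$$

By (2) and (3),

$$\frac{\alpha_M}{p}\|v-u\|^p\le F(v)-F(u)\quad\text{if }v\in K\text{ and }\|u\|,\|v\|\le M. \tag{4}$$

Let $V_1,\dots,V_{m_c}$, $m_c\ge2$, be closed subspaces of $V$, one for each color. We use the stability hypothesis of [6]. It is written there with another exponent, which only changes $C_0$ by a power of $m_c$.

**Assumption 1.** *There is $C_0>0$ such that, for all $v,w\in K$, one can find $v_i\in V_i$ with*

$$v-w=\sum_iv_i,\qquad w+v_i\in K,\qquad\sum_i\|v_i\|^q\le C_0^q\|v-w\|^q .$$

Given $\varrho_1,\dots,\varrho_{m_c}>0$, we write $\varrho=\sum_i\varrho_i$ and $\varrho_{\min}=\min_i\varrho_i$. The following is Algorithm 2 of [6] without the restriction $\varrho\le1$.

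**Algorithm 1.** *Choose $u^0\in K$. For $n\ge0$, let the local solution $u_i^n$ be the minimizer of $F$ on $K\cap(u^n+V_i)$, $i=1,\dots,m_c$, and set*

$$u^{n+1}=u^n+\sum_i\varrho_i(u_i^n-u^n). \tag{5}$$

If $\varrho>1$, the iterates need not belong to $K$, so even the existence of the local solutions has to be proved.

To state the estimates, let $R>0$ bound the norms of the elements of $\{v\in K:F(v)\le F(u^0)\}$, and let $M=(1+2C_0)R$. Take any $G>0$ with $G\ge F(u^0)-F(u)$, and put

$$\gamma=\frac{p-q}{p(q-1)},\qquad B=\frac{\beta_M}{q}C_0^q\Big(\frac p{\alpha_M}\Big)^{q/p},\qquad\kappa=\frac{\varrho_{\min}}2\min\big\{G^{-\gamma},(2B)^{-1/(q-1)}\big\}. \tag{6}$$

**Theorem 1.** *Let $V$, $K$ and $F$ be as above, let Assumption 1 hold, and suppose that*

$$\varrho-\varrho_{\min}\le1. \tag{7}$$

*Then Algorithm 1 is well defined, and the quantities*

$$E_n=\sum_i\frac{\varrho_i}{\varrho}\big(F(u_i^n)-F(u)\big)\ \ge\ \frac{\alpha_M}{p}\sum_i\frac{\varrho_i}{\varrho}\|u_i^n-u\|^p \tag{8}$$

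*satisfy the following estimates.*

(i) *If $p=q=2$, then*

$$E_n\le G(1-\kappa)^n. \tag{9}$$

(ii) *If $p>q$, then*

$$E_n\le G\,(1+n\gamma\kappa G^\gamma)^{-1/\gamma}. \tag{10}$$

*In particular, $u_i^n\to u$ for every $i$. Moreover, $u^n\to u$ if $\varrho<2$. Under (7), this last condition excludes only the case $m_c=2$, $\varrho_1=\varrho_2=1$.*

**Proof.** For $v$ in the convex set $K+V_i$, define

$$\Phi_i(v)=\min\{F(z):z\in K\cap(v+V_i)\}.$$

The function $\Phi_i$ is convex, because a convex combination of minimizers is admissible for the same combination of the arguments. It is also invariant under translations by $V_i$. For $w\in K$, put $D_i(w)=F(w)-\Phi_i(w)\ge0$.

Let $P_{ij}=\varrho_j$ for $j\ne i$, and $P_{ii}=1-\varrho+\varrho_i$. Condition (7) says precisely that all these numbers are nonnegative. Furthermore,

$$\sum_jP_{ij}=1,\qquad\sum_i\varrho_iP_{ij}=\varrho_j. \tag{11}$$

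The local solutions exist at $n=0$, and $F(u_i^0)\le F(u^0)$. Suppose that they exist at step $n$. By (5),

$$\sum_jP_{ij}u_j^n=u^{n+1}+(1-\varrho)(u_i^n-u^n).$$

The left side belongs to $K$ and the right side to $u^{n+1}+V_i$. Hence $u_i^{n+1}$ exists. Since $D_i(u_i^n)=0$, the convexity of $\Phi_i$ gives

$$F(u_i^{n+1})=\Phi_i\Big(\sum_jP_{ij}u_j^n\Big)\le\sum_jP_{ij}F(u_j^n)-\sum_j\varrho_jD_i(u_j^n). \tag{12}$$

By induction, the algorithm is well defined and $F(u_i^n)\le F(u^0)$ for all $i$ and $n$. In particular, $E_n\le G$, and the inequality in (8) follows from (4). Multiplying (12) by $\varrho_i/\varrho$, summing, and using (11), we obtain

$$E_{n+1}\le E_n-\varrho_{\min}\sum_j\frac{\varrho_j}{\varrho}\sum_iD_i(u_j^n). \tag{13}$$

Now take $w=u_j^n$ and decompose $u-w=\sum_iv_i$ by Assumption 1. For $0\le t\le1$, the points $w+tv_i$ belong to $K$ and have norm at most $M$. Writing $g=F(w)-F(u)$, we get from (2) and (4)

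$$\sum_iD_i(w)\ge\sum_i\big(F(w)-F(w+tv_i)\big)\ge t\langle F'(w),w-u\rangle-\frac{\beta_M}{q}t^qC_0^q\|w-u\|^q\ge tg-Bt^qg^{q/p}.$$

We insert this in (13). As $g\mapsto g^{q/p}$ is concave,

$$E_{n+1}\le E_n-\varrho_{\min}\big(tE_n-Bt^qE_n^{q/p}\big),\qquad0\le t\le1. \tag{14}$$

If $E_n=0$, all later terms vanish. Otherwise, we choose $t=(2\kappa/\varrho_{\min})E_n^\gamma$. By (6), we have $t\le1$ and $Bt^{q-1}E_n^{q/p}\le E_n/2$. Therefore

$$E_{n+1}\le E_n(1-\kappa E_n^\gamma).$$

For $\gamma=0$ this proves (9). For $\gamma>0$, the inequality $(1-x)^{-\gamma}\ge1+\gamma x$ gives $E_{n+1}^{-\gamma}\ge E_n^{-\gamma}+\gamma\kappa$ as long as the terms are positive, and (10) follows.

Finally, (5) and (8) imply

$$\|u^{n+1}-u\|\le|1-\varrho|\,\|u^n-u\|+\varrho\,(pE_n/\alpha_M)^{1/p},$$

so that $u^n\to u$ when $\varrho<2$. Under (7), we have $\varrho\le1+\varrho_{\min}\le1+1/(m_c-1)$, which gives the last assertion. □

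**Remark 1.** (1) The exponent $1/\gamma$, and the use of the scaling parameter $t$ to obtain it, are due to Park [9] in the classical range of damping.

(2) Feasibility and descent can indeed be lost. Take $V=V_i=\mathbb R$, $K=[0,\infty)$, $F(v)=v^2/2+v$ and $u^0=1$. Then $u^n=(1-\varrho)^n$. For $1<\varrho<2$, we have $u^1\notin K$ and $F(u^2)>F(u^1)$. A feasible approximation is nevertheless always available: $\sum_i(\varrho_i/\varrho)u_i^n$ lies in $K$, and its energy error is at most $E_n$.

(3) Under (7), the constant $\kappa$ is largest for $\varrho_1=\dots=\varrho_{m_c}=1/(m_c-1)$. Also, if a coarse space is added to $m_c$ colors, the value $1/m_c$ remains admissible for all the $m_c+1$ corrections.

We now show that (7) cannot be weakened. By a *quadratic obstacle problem* we mean the case where $V$ is finite dimensional, $F$ is a quadratic polynomial with positive definite Hessian, $K$ is a product of compact intervals, and the $V_i$ are coordinate subspaces that span $V$. Then (1) holds with $p=q=2$. Assumption 1 is verified by assigning each coordinate of $v-w$ to one subspace that contains it.

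**Theorem 2.** *Suppose that $\varrho-\varrho_{\min}>1$.*

(i) *There are a quadratic obstacle problem in $\mathbb R^3$ and an initial guess $u^0\in K$ such that Algorithm 1 is well defined, but none of the sequences $(u^n)$, $(u_i^n)$ converges. In this example, $m_c-1$ of the subspaces coincide.*

(ii) *If all the parameters are equal to $\rho$, there is also such an example in $\mathbb R^{3m_c}$ in which each subspace contains a coordinate belonging to no other. If $\rho<2$, convergence fails there for a nonempty open set of initial guesses.*

**Proof.** (i) Give the same subspace to all the colors except one of smallest parameter. The algorithm then becomes the one for two colors with parameters $\varrho-\varrho_{\min}$ and $\varrho_{\min}$. We may therefore assume that $m_c=2$ and $\varrho_1>1$.

Put $\lambda_i=2/\varrho_i-1$, so that $|\lambda_1|<1$, and let

$$b_0=\frac{1+|\lambda_1|}2,\qquad\chi=\lambda_1(1-\lambda_1\lambda_2)-\lambda_2 .$$

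Choose $\nu$ with the sign of $\chi$ ($\nu=0$ if $\chi=0$), and so small that

$$|\lambda_1+\nu|<b_0<1+\nu\lambda_2 .$$

There is then $\mu>0$ with $\mu\nu(1+\nu\lambda_2-b_0)=\chi$. Define

$$F(a,b,c)=\frac\mu2(a-b-\nu c)^2+\frac12(a+\lambda_1c)^2+\frac12c^2, \tag{15}$$

and take $K=\{|b|\le b_0,\ |a|,|c|\le2+|\lambda_2|\}$, $V_1=\{c=0\}$ and $V_2=\{a=0\}$.

Suppose that $u^n=(1,b,1)$, where $b$ is any real number. Then $u_1^n=(-\lambda_1,-\lambda_1-\nu,1)$, since this point is feasible and annihilates the first two squares in (15). At the point $(1,b_0,-\lambda_2)$, we have

$$\partial_bF=-\mu(1+\nu\lambda_2-b_0)<0,\qquad\partial_cF=-\mu\nu(1+\nu\lambda_2-b_0)+\chi=0 .$$

These are the optimality conditions of the second local problem, so this point is $u_2^n$. Since $1-\varrho_i(1+\lambda_i)=-1$, the next iterate has the form $(-1,b',-1)$.

The functional is even and $K=-K$. Starting from $u^0=(1,0,1)$, the first and third coordinates of $u^n$ are therefore $(-1)^n$, and $u_i^n=(-1)^nu_i^0\ne0$.

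(ii) Write $m=m_c$, so that $(m-1)\rho>1$. Let $e_i$ be the unit vectors of $\mathbb R^m$, and $\mathbf 1=\sum_ie_i$. For the $2m$ indices $k=(i,\sigma)$, $\sigma=\pm1$, put

$$z_k=\sigma\Big(\mathbf 1-\frac2\rho e_i\Big),\qquad g_k=\frac{\sigma}{m-1}(\mathbf 1-e_i).$$

Then $g_k\cdot z_k=1$ and $g_k\cdot z_{(i,-\sigma)}=-1$. All the other products $g_k\cdot z_l$ have the modulus $|1-2/((m-1)\rho)|$, which is less than $1$. Fix $\omega$ strictly between this modulus and $1$.

For $\varepsilon>0$, let $d_l=z_l-\varepsilon g_l$ and define, for $a\in\mathbb R^m$ and $b\in\mathbb R^{2m}$,

$$F(a,b)=\frac1{2\varepsilon}\Big|a-\sum_lb_ld_l\Big|^2+\frac\varepsilon2|b|^2+\omega\sum_lb_l. \tag{16}$$

We take

$$K=\{|a_j|\le2+2/\rho,\ 0\le b_l\le1\text{ for all }j,l\},\qquad V_i=\{a_j=0\text{ for }j\ne i\}.$$

Let $b^{(k)}$ be the $k$th unit vector of $\mathbb R^{2m}$. At the point $(z_k,b^{(k)})$, with $k=(i,\sigma)$, we have $\nabla_aF=g_k$, and hence $\partial_{a_i}F=0$. Moreover,

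$$\partial_{b_l}F=\omega-g_k\cdot z_l+O(\varepsilon).$$

Fix $\varepsilon$ so small that, for every $k$, this derivative is negative for $l=k$ and positive for $l\ne k$. Then $(z_k,b^{(k)})$ is the $i$th local solution for any iterate whose $a$-component is $\sigma\mathbf 1$.

The derivative $\partial_{a_i}F$ does not involve $a_j$ for $j\ne i$, and the signs of the derivatives $\partial_{b_l}F$ are strict. Hence the $i$th local solution still has $b=b^{(k)}$ and $a_i=\sigma(1-2/\rho)$ whenever $a^n$ is close enough to $\sigma\mathbf 1$. For such $a^n$, (5) gives

$$a^{n+1}+\sigma\mathbf 1=(1-\rho)(a^n-\sigma\mathbf 1).$$

Thus $a^n=(-1)^n\mathbf 1$ is an orbit, and for $\rho<2$ it attracts all nearby orbits, whatever the value of $b^0$. Along these orbits, the $b$-component of each local solution alternates between two different unit vectors. □

**Remark 2.** (1) For four colors and $\rho=0.4$, one may take $\lambda_1=2/3$, $\lambda_2=4$, $b_0=5/6$, $\nu=-1/48$ and $\mu=2944$ in (15). Here $\varrho=1.6$, so the method converges for every symmetric positive definite linear system, but it cycles on this obstacle problem.

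(2) Condition (7) is also necessary for nonlinear equations, that is, for $K=V$. Minimizing (15) over $|b|\le b_0$ replaces its first term by $\frac\mu2(|a-\nu c|-b_0)_+^2$. The resulting functional on $\mathbb R^2$ satisfies (1) with $p=q=2$ and has the same cycle.

## 3. Damping and Overlap Multiplicity in Finite Element Spaces

Let $\mathcal T_h$ be a shape-regular simplicial mesh of a bounded polyhedral domain $\Omega\subset\mathbb R^d$. Let $V$ be the space of continuous piecewise linear functions with values in $\mathbb R^r$ that vanish on $\partial\Omega$. It is normed by $\|\nabla v\|_{L^s}$, where $1<s<\infty$. Given a nonempty closed convex set $K_x\subset\mathbb R^r$ for each interior node $x$, we consider problem (3) with

$$K=\{v\in V:v(x)\in K_x\text{ at all interior nodes}\},\qquad F(v)=\mathcal F(\nabla v),\qquad\mathcal F(\xi)=\int_\Omega f(x,\xi(x))\,dx .$$

**Assumption 2.** *The integrand is measurable in $x$, and convex and of class $C^1$ in $\xi$. On $L^s(\Omega;\mathbb R^{r\times d})$, the functional $\mathcal F$ is finite and coercive, has the Gâteaux derivative $\partial_\xi f(\cdot,\xi)$, and satisfies (1).*

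This covers uniformly positive definite quadratic integrands with bounded coefficients. It also covers the $s$-Laplacian, with $p=\max\{s,2\}$ and $q=\min\{s,2\}$ (see [17]). A load in $W^{-1,s'}$ is included through a term that is linear in $\xi$.

Let $\Omega_1,\dots,\Omega_m$ be subdomains, each the interior of a union of elements, such that every interior node belongs to at least one of them. Let $V_i$ consist of the functions of $V$ that vanish outside $\Omega_i$. For a point $x$ and a closed element $\tau$, put

$$J(x)=\{i:x\in\Omega_i\},\qquad J(\tau)=\{i:\tau\subset\overline\Omega_i\}.$$

Note that $J(x)\subset J(\tau)$ if $x\in\tau$. We fix an integer $N\ge2$ such that

$$|J(\tau)|\le N\quad\text{for all }\tau\in\mathcal T_h. \tag{17}$$

If the subdomains can be colored with $m_c\ge2$ colors, (17) holds with $N=m_c$, but a smaller $N$ may suffice.

We also fix continuous piecewise linear functions $\theta_i$ with $0\le\theta_i\le1$. At every interior node $x$, we require that $\sum_i\theta_i(x)=1$ and that $\theta_i(x)=0$ for $i\notin J(x)$. The overlap parameter is a number $\delta>0$ with $|\nabla\theta_i|\le1/\delta$ for all $i$.

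**Algorithm 2.** *Choose $u^0\in K$ and $\rho>0$. For $n\ge0$, let $u_i^n$ minimize $F$ among the functions $v\in u^n+V_i$ such that $v(x)\in K_x$ at the nodes $x\in\Omega_i$. Set*

$$u^{n+1}=u^n+\rho\sum_{i=1}^m(u_i^n-u^n).$$

These local problems are always uniquely solvable, and for $u^n\in K$ they are the usual ones. Pointwise, the update is

$$u^{n+1}(x)=\big(1-\rho|J(x)|\big)u^n(x)+\rho\sum_{i\in J(x)}u_i^n(x). \tag{18}$$

**Theorem 3.** *Let Assumption 2 and (17) hold, and let $0<\rho\le1/(N-1)$. Then the functions*

$$\bar u^n=u^n+\frac1N\sum_i(u_i^n-u^n)$$

*belong to $K$. There are numbers $E_n$, satisfying (9) if $p=q=2$ and (10) if $p>q$, such that*

$$F(\bar u^n)-F(u)\le E_n,\qquad\|\bar u^n-u\|+\Big(\sum_i\|\nabla(u_i^n-u)\|_{L^s(\Omega_i)}^s\Big)^{1/s}\le CE_n^{1/p}. \tag{19}$$

*The positive constants $G$, $\kappa$ and $C$ depend only on $\mathcal F$, $s$, $\Omega$, the shape regularity, $N$, $\rho$, $\delta$ and an upper bound for $F(u^0)$. They do not otherwise depend on the mesh size, the constraints, or the numbers of subdomains and colors. Moreover, $u^n\to u$ unless $N=2$ and $\rho=1$.*

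**Proof.** *Step 1: a substitute for the coloring.* On each element $\tau$, assign distinct labels $k\in\{1,\dots,N\}$ to the subdomains $i\in J(\tau)$. The labels do not depend on $n$, and those of neighboring elements need not agree. On $\tau$, define

$$(y_k^n,\theta^k)=\begin{cases}(u_i^n,\theta_i)&\text{if }k\text{ is the label of }i,\\(u^n,0)&\text{if }k\text{ is not used.}\end{cases}$$

The functions $y_k^n$ are piecewise linear and, in general, discontinuous. Their gradients are taken element by element. We have

$$\frac1N\sum_ky_k^n=\bar u^n,\qquad u^{n+1}=(1-N\rho)u^n+N\rho\,\bar u^n. \tag{20}$$

Recall that $u_i^n=u^n$ outside $\Omega_i$. At a point $x\in\tau$, the list $y_1^n(x),\dots,y_N^n(x)$ therefore consists of the values $u_i^n(x)$, $i\in J(x)$, and of $N-|J(x)|$ copies of $u^n(x)$. Up to its order, this list does not depend on the element containing $x$. In other words, it is a continuous $N$-valued function in the sense of Almgren (see [18]).

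Let $x$ be an interior node. The value $u^n(x)$ is needed in the list only if $|J(x)|\le N-1$. In that case (18) is a convex combination, and $u^n(x)\in K_x$ by induction. Consequently,

$$y_k^n(x)\in K_x\quad\text{for all }k,\ n\text{ and all interior nodes }x. \tag{21}$$

In particular, $\bar u^n\in K$. We define

$$E_n=\frac1N\sum_k\mathcal F(\nabla y_k^n)-F(u).$$

The first inequality in (19) follows from convexity.

*Step 2: comparison functions.* Fix $n$ and $t\in[0,1]$, and write $y_k=y_k^n$. Let $I_h$ denote nodal interpolation on each element, and put

$$v_{kl}=I_h\big(\theta^k(u-y_l)\big),\qquad z_k=\big(1-(N-1)\rho\big)y_k+\rho\sum_{l\ne k}(y_l+tv_{kl}).$$

If the label $k$ is not used on $\tau$, then (20) shows that $z_k=u^{n+1}=y_k^{n+1}$ there. If $k$ is the label of $i$, then $z_k$ coincides on $\tau$ with

$$Z_i=u^{n+1}+(1-N\rho)(u_i^n-u^n)+t\rho\,I_h\Big(\theta_i\big((N-1)u-N\bar u^n+u_i^n\big)\Big).$$

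This function does not depend on the labels, and it belongs to $u^{n+1}+V_i$. At a node $x\in\Omega_i$, its value is a convex combination of $u(x)$ and the $y_l(x)$, and so lies in $K_x$ by (21). Thus $Z_i$ is admissible for the $i$th local problem at step $n+1$, and

$$\int_{\Omega_i}f(x,\nabla u_i^{n+1})\le\int_{\Omega_i}f(x,\nabla Z_i).$$

Summing over $i$ and adding the contributions of the unused labels, we get $\sum_k\mathcal F(\nabla y_k^{n+1})\le\sum_k\mathcal F(\nabla z_k)$. The convexity of $\mathcal F$ now yields

$$E_{n+1}\le E_n+\frac\rho N\sum_l\sum_{k\ne l}\big[\mathcal F(\nabla y_l+t\nabla v_{kl})-\mathcal F(\nabla y_l)\big]. \tag{22}$$

With $t=0$, we see that $E_n$ is nonincreasing. Since $u^0$ is admissible for the first local problems, $E_0\le F(u^0)-F(u)$. The functional $\mathcal F$ is bounded below, and hence

$$\mathcal F(\nabla y_k^n)\le NF(u^0)-(N-1)\inf\mathcal F .$$

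By coercivity, $\nabla u$ and all the $\nabla y_k^n$ lie in a ball of $L^s$ whose radius $R$ depends only on $\mathcal F$, $N$ and the bound for $F(u^0)$. We may take $G=1+F(u^0)-\inf\mathcal F$, or the same expression with that bound in place of $F(u^0)$.

*Step 3: stability.* By Step 1, the function $g=\max_l|u-y_l|$ is continuous on $\overline\Omega$. It is Lipschitz on each element, vanishes on $\partial\Omega$, and satisfies $|\nabla g|\le\sum_l|\nabla(u-y_l)|$ almost everywhere. The Poincaré inequality gives

$$\|g\|_{L^s}\le C\sum_l\|\nabla(u-y_l)\|_{L^s}.$$

Let $v$ be affine on $\tau$, and let $x_\tau$ be a vertex of $\tau$. We write

$$I_h(\theta^kv)=\theta^k(x_\tau)v+I_h\big((\theta^k-\theta^k(x_\tau))v\big)$$

and apply the inverse inequality to the last term. This gives

$$\|\nabla I_h(\theta^kv)\|_{L^s(\tau)}\le\|\nabla v\|_{L^s(\tau)}+C\delta^{-1}\|v\|_{L^s(\tau)}.$$

Therefore, with $C_0=CN(1+1/\delta)$,

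$$\|\nabla v_{kl}\|_{L^s}\le C_0\Big(\frac1N\sum_j\|\nabla(u-y_j)\|_{L^s}^p\Big)^{1/p}. \tag{23}$$

All the arguments of $\mathcal F$ in (22) thus have norm at most $M=(1+2C_0)R$. By (2) for $\mathcal F$ and by (20),

$$E_n\ge\langle F'(u),\bar u^n-u\rangle+\frac{\alpha_M}{pN}\sum_j\|\nabla(u-y_j)\|_{L^s}^p\ge\frac{\alpha_M}{pN}\sum_j\|\nabla(u-y_j)\|_{L^s}^p, \tag{24}$$

where we have used (3) and $\bar u^n\in K$. The function $\bar u^n$ is the mean of the $y_j$, and on each element of $\Omega_i$ the function $u_i^n$ is one of them. Hence (24) implies the second inequality in (19).

*Step 4: the recursion.* We have $\sum_k\theta^k=1$ at the interior nodes, and $u-y_l=0$ at the boundary nodes. It follows that $\sum_kv_{kl}=u-y_l$.

The function $u_i^n+I_h(\theta_i(u-u_i^n))$ is admissible for the problem solved by $u_i^n$. Therefore

$$\sum_l\langle\mathcal F'(\nabla y_l),\nabla v_{ll}\rangle=\sum_i\big\langle F'(u_i^n),I_h(\theta_i(u-u_i^n))\big\rangle\ge0 .$$

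These two facts and convexity give

$$\sum_l\sum_{k\ne l}\langle\mathcal F'(\nabla y_l),\nabla v_{kl}\rangle\le\sum_l\langle\mathcal F'(\nabla y_l),\nabla(u-y_l)\rangle\le-NE_n .$$

We apply the upper bound in (2) to each term of (22), and then use (23) and (24). The result is

$$E_{n+1}\le E_n-\rho\big(tE_n-(N-1)Bt^qE_n^{q/p}\big),\qquad0\le t\le1,$$

with $B$ as in (6). This is (14), with $\rho$ in place of $\varrho_{\min}$ and $(N-1)B$ in place of $B$. Estimates (9) and (10) follow as before.

Finally, $\bar u^n\to u$, and (20) shows that $u^n\to u$ if $N\rho<2$. This holds unless $N=2$ and $\rho=1$. □

**Remark 3.** (1) If $N=2$ and $\rho=1$, each interior node of $\partial\Omega_i$ belongs to exactly one other subdomain. By (18), it receives the value of the corresponding local solution. Hence (19) is an error estimate for the undamped parallel Schwarz method, whether or not the subdomains can be colored with two colors.

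(2) The larger parameter improves the actual convergence, and not only its bound. For a linear equation, the error operator is $I-\rho T$, where $T$ is the sum of the orthogonal projections onto the $V_i$ in the energy inner product. Its spectrum lies in $[\lambda,N]$, where $\lambda$ is the least eigenvalue. If $N\ge3$, $\lambda\le1$ and $\rho\le1/(N-1)$, the spectral radius of $I-\rho T$ is $1-\rho\lambda$. As $\lambda\to0$, replacing $1/m_c$ by $1/(N-1)$ therefore divides the asymptotic number of iterations by $m_c/(N-1)$.

The bound in Theorem 3 is sharp for every $N$.

**Theorem 4.** *Let $N\ge2$ and $\rho>1/(N-1)$. There is a finite element problem in the plane, with $N$ subdomains, box constraints and an elementwise constant, positive definite quadratic integrand, for which neither the iterates nor the local solutions of Algorithm 2 converge from some $u^0\in K$. More precisely:*

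(i) *the example can be taken with $r=2N$ and with no subdomain contained in another;*

(ii) *if $\rho<2/(N-1)$, it can also be taken scalar, with $N-1$ coinciding subdomains.*

**Proof.** We realize the examples of Theorem 2 by finite elements. We use the following fact: if $v$ vanishes at one vertex of a triangle, its values at the other two vertices are linear coordinates for $\nabla v$ on that triangle.

(i) Divide a regular $(N+1)$-gon into triangles meeting at its center $x_0$. Split $N$ of them into three triangles at their barycenters $x_1,\dots,x_N$. Let $\Omega_i$ be the interior of the union of the elements that contain $x_0$ or $x_i$. Its only nodes are $x_0$ and $x_i$.

Write $v(x_0)=b\in\mathbb R^{2N}$ and $v(x_i)=(a_i,a_i')\in\mathbb R\times\mathbb R^{2N-1}$. Take the functional (16), with $m=N$, and add $\frac12\sum_i|a_i'|^2$. We keep the constraints on $(a,b)$, and restrict the components of $a_i'$ to $[-1,1]$. The quadratic part of the functional is the sum of the positive definite forms

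$$Q_i\big(v(x_0),v(x_i)\big)=\frac1{2\varepsilon}\Big(a_i-\sum_lb_l(d_l)_i\Big)^2+\frac\varepsilon{2N}|b|^2+\frac12|a_i'|^2 .$$

No element contains two of the nodes $x_1,\dots,x_N$. Hence $\int_\Omega|\nabla v|^2$ is also a sum of quadratic forms $S_i(v(x_0),v(x_i))$. Choose $\eta>0$ such that all the forms $Q_i-\eta S_i$ are positive definite.

Each $Q_i-\eta S_i$ is the integral of a positive definite form in $\nabla v$ over a triangle whose vertices are $x_0$, $x_i$ and a boundary node. The linear part of (16) is the integral of a linear form in $\nabla v$ over one of these triangles. Adding $\eta|\nabla v|^2$ on all elements gives the required integrand. The variables $a_i'$ decouple, and $(a,b)$ evolves as in Theorem 2(ii).

(ii) Take (15) with $\varrho_1=(N-1)\rho\in(1,2)$ and $\varrho_2=\rho$. Then $\lambda_1>0$, and we may assume that $|\nu|<\lambda_1$. Let $A$ be the Hessian of (15). The matrix $A-e_3e_3^T$ is positive semidefinite of rank two, and its kernel is spanned by

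$$A^{-1}e_3=(-\lambda_1,-\lambda_1-\nu,1)^T.$$

For small $\eta>0$, the vector $z=A^{-1}(-\eta,-\eta,1)^T$ has the same signs. Hence $D=\operatorname{diag}(-\eta/z_1,-\eta/z_2,1/z_3)$ is positive definite. The matrix $A-D$ annihilates $z$ and tends to $A-e_3e_3^T$ as $\eta\to0$. For small $\eta$, it is therefore positive semidefinite of rank two.

Use the mesh of a triangle that consists of an inner triangle $x_1x_2x_3$ and six surrounding triangles, three with one boundary vertex and three with two. Identify $(a,b,c)$ with $(z_1v(x_1),z_2v(x_2),z_3v(x_3))$.

The form associated with $A-D$ vanishes exactly when the three nodal values are equal. It is thus a positive definite form in $\nabla v$ on the inner triangle. The form associated with $D$ is a positive combination of the $v(x_j)^2$. We share each of its terms among the surrounding triangles that contain $x_j$. On each of the six triangles, the resulting expression agrees, for $v\in V$, with a positive definite form in $\nabla v$. This represents (15) as the required integral.

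Finally, take $N-1$ copies of the subdomain formed by the elements containing $x_1$ or $x_2$, and one subdomain formed by those containing $x_2$ or $x_3$. Algorithm 2 is then the iteration in Theorem 2(i). □

## 4. Application to the Elasto-Plastic Torsion Problem

With four colors, the preceding results guarantee convergence up to $\rho=1/3$, and show that a general theorem can go no further. The convergence observed in [6] at $\rho=0.35$, $0.4$ and $0.45$ must therefore depend on the particular problem. We show that it comes from the discrete maximum principle and the tensor-product form of the decomposition.

Let $r=1$, and let the $K_x$ be closed intervals of positive length. Let $F$ be quadratic, with a symmetric positive definite stiffness matrix $A$ whose off-diagonal entries are nonpositive. Then $A$ and its principal submatrices have nonnegative inverses. Denote by $\Gamma$ the set of interior nodes that lie on the boundary of some subdomain. We assume that $\Gamma\ne\emptyset$ and put

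$$N_\Gamma=\max_{x\in\Gamma}|J(x)|,\qquad N_0=\max_{x\text{ an interior node}}|J(x)|.$$

The next proof is a weighted max-norm argument as in [7,8], applied only to the nodes of $\Gamma$.

**Theorem 5.** *Under the assumptions of this section, if $\rho N_\Gamma\le1$ and $\rho N_0<2$, the iterates of Algorithm 2 converge geometrically to $u$ for every $u^0\in K$. If $N_0\ge2N_\Gamma$, they converge for every $u^0\in K$ if and only if $\rho<2/N_0$.*

**Proof.** We identify functions with their vectors of nodal values. Let $\varphi=A^{-1}\mathbf 1$, which is positive, and set

$$\eta_n=\max_{x\in\Gamma}\frac{|u^n(x)-u(x)|}{\varphi(x)}.$$

Fix $i$ and put $w=u_i^n-u$. At a node $x\in\Omega_i$, the optimality conditions for $u_i^n$ and $u$ give $w(x)(Aw)(x)\le0$. Since the off-diagonal entries of $A$ are nonpositive, it follows that $(A|w|)(x)\le0$, also when $w(x)=0$.

Thus $A(\eta_n\varphi-|w|)\ge\eta_n$ at the nodes of $\Omega_i$, while $\eta_n\varphi-|w|\ge0$ at the interior nodes lying on $\partial\Omega_i$. If $A_i$ is the principal submatrix associated with $\Omega_i$, we obtain

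$$|u_i^n-u|\le\eta_n(\varphi-A_i^{-1}\mathbf 1)\le\vartheta\eta_n\varphi\quad\text{at the nodes of }\Omega_i. \tag{25}$$

Here $\vartheta\in[0,1)$ can be chosen independently of $i$ and $n$, because the vectors $A_i^{-1}\mathbf 1$ are positive.

For $x\in\Gamma$, the coefficients in (18) are nonnegative and $|J(x)|\ge1$. Hence

$$\eta_{n+1}\le\big(1-\rho(1-\vartheta)\big)\eta_n .$$

By (25), the local solutions converge geometrically on their subdomains. At every interior node we have $\big|1-\rho|J(x)|\big|<1$, so (18) gives the geometric convergence of $u^n$.

Suppose now that $N_0\ge2N_\Gamma$. Then $\rho<2/N_0$ implies both of the above conditions. Conversely, a node $x$ with $|J(x)|=N_0$ does not belong to $\Gamma$, so no local problem uses the value $u^n(x)$ as a boundary value. Changing $u^0(x)$ by $c\ne0$ within $K_x$ therefore leaves the iterates unchanged at all other nodes. By (18), it changes $u^n(x)$ by $(1-\rho N_0)^nc$. If $\rho N_0\ge2$, the two sequences cannot both converge. □

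Consider a box in $\mathbb R^d$ decomposed into products of intervals. Suppose that there are at least two intervals in each direction, that consecutive ones share an interior node, and that the closures of nonconsecutive ones are disjoint. The multiplicity of a node is then a product of $d$ factors equal to $1$ or $2$, and on $\Gamma$ at least one factor equals $1$. Hence $N_0=2^d$ and $N_\Gamma\le2^{d-1}$. By Theorem 5, the exact range is

$$0<\rho<2^{1-d}=2/m_c .$$

The damping experiment of [6] has this form. The matrix is the five-point Laplacian on the unit square with $h=0.01$, and $K_x=[-\operatorname{dist}(x,\partial\Omega),\operatorname{dist}(x,\partial\Omega)]$. The subdomains are the products of the intervals $(8kh,(8k+12)h)$, $k=0,\dots,11$.

Consequently, *Algorithm 2 converges for this problem from every feasible initial guess if and only if $0<\rho<1/2$.* The largest values for which convergence is reported in [6] are spaced by $0.05$ and end at $0.45$. The next value in that sequence is exactly the threshold.

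**Remark 4.** (1) This convergence does not rely on the iterates remaining feasible. Suppose that $u$ touches an obstacle, with a nonzero multiplier, at a node $x$ of multiplicity four. For large $n$, all four local solutions touch the obstacle at $x$, and then

$$u^{n+1}(x)-u(x)=(1-4\rho)\big(u^n(x)-u(x)\big).$$

If $1/4<\rho<1/2$ and this error is not exactly zero, every second iterate violates the constraint.

(2) Theorem 5 gives the exact range only when $N_0\ge2N_\Gamma$. We have not determined the exact range for symmetric M-matrices on arbitrary decompositions.

## References

1. Toselli, A.; Widlund, O. *Domain Decomposition Methods—Algorithms and Theory*; Springer: Berlin/Heidelberg, Germany, 2005.
2. Tai, X.-C.; Espedal, M. Rate of convergence of some space decomposition methods for linear and nonlinear problems. *SIAM J. Numer. Anal.* **1998**, *35*, 1558–1570.
3. Tai, X.-C.; Xu, J. Global and uniform convergence of subspace correction methods for some convex optimization problems. *Math. Comput.* **2002**, *71*, 105–124.
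4. Badea, L.; Wang, J. An additive Schwarz method for variational inequalities. *Math. Comput.* **2000**, *69*, 1341–1354.
5. Badea, L. An additive Schwarz method for the constrained minimization of functionals in reflexive Banach spaces. In *Domain Decomposition Methods in Science and Engineering XVII*; Springer: Berlin/Heidelberg, Germany, 2008; pp. 427–434.
6. Badea, L. On the convergence of the damped additive Schwarz methods and the subdomain coloring. *Math. Comput. Appl.* **2022**, *27*, 59.
7. Frommer, A.; Szyld, D.B. Weighted max norms, splittings, and overlapping additive Schwarz iterations. *Numer. Math.* **1999**, *83*, 259–278.
8. Zeng, J.-P.; Li, D.-H.; Fukushima, M. Weighted max-norm estimate of additive Schwarz iteration scheme for solving linear complementarity problems. *J. Comput. Appl. Math.* **2001**, *131*, 1–14.
9. Park, J. Additive Schwarz methods for convex optimization as gradient methods. *SIAM J. Numer. Anal.* **2020**, *58*, 1495–1530.
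10. Lee, Y.-J.; Park, J. On the linear convergence of additive Schwarz methods for the $p$-Laplacian. *arXiv* **2022**, arXiv:2210.09183.
11. Park, J. Additive Schwarz methods for convex optimization with backtracking. *Comput. Math. Appl.* **2022**, *113*, 332–344.
12. Lions, P.-L. On the Schwarz alternating method. I. In *First International Symposium on Domain Decomposition Methods for Partial Differential Equations*; SIAM: Philadelphia, PA, USA, 1988; pp. 1–42.
13. Efstathiou, E.; Gander, M.J. Why restricted additive Schwarz converges faster than additive Schwarz. *BIT* **2003**, *43*, 945–959.
14. Ruszczyński, A. On convergence of an augmented Lagrangian decomposition method for sparse convex optimization. *Math. Oper. Res.* **1995**, *20*, 634–656.
15. Richtárik, P.; Takáč, M. Parallel coordinate descent methods for big data optimization. *Math. Program.* **2016**, *156*, 433–484.
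16. Goujaud, B.; Dieuleveut, A.; Taylor, A. Counter-examples in first-order optimization: A constructive approach. *IEEE Control Syst. Lett.* **2023**, *7*, 2485–2490.
17. Glowinski, R.; Marrocco, A. Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité, d'une classe de problèmes de Dirichlet non linéaires. *RAIRO Anal. Numér.* **1975**, *9*, 41–76.
18. De Lellis, C.; Spadaro, E. $Q$-valued functions revisited. *Mem. Am. Math. Soc.* **2011**, *211*, no. 991.
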